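\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\def\X{\bm{X}}
\def\Y{\bm{Y}}
\def\R{\bm{R}}
\def\Z{\bm{Z}}
\def\W{\bm{W}}
\def\Q{\bm{Q}}
\def\A{\bm{A}}
\def\I{\bm{I}}
\def\M{\bm{M}}
\def\N{\bm{N}}
\def\n{\bm{n}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\as}{\xrightarrow{\mathrm{a.s.}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{State Evolution of TARM: A Corrected Statement and an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The turbo-type affine rank minimization (TARM) algorithm of Xue, Yuan, Ma, and Ma alternates between a linear step and a truncated singular value decomposition. Its main theorem gives the limiting mean square error (MSE) of the second step when the rank grows in proportion to the dimensions. We show that the printed formula cannot be proved, since it can be negative. We then prove a corrected formula under the same hypotheses and for every noise level. The proof rests on one differentiation of a resolvent, which replaces both the outlier theorem and the spectral divergence formula used in the original argument. As long as the signal and noise parts of the spectrum stay apart, the MSE is an explicit rational function that involves a single moment of the signal. The convergence is almost sure, except that for the divergence form of the algorithm without a spectral gap we obtain convergence in probability. We also correct the noise term of the linear step.
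\end{abstract}

\section{Introduction}
Many estimation problems in signal processing ask for a matrix of small rank that is seen only through linear measurements. Specifically, let $\X^{\ast}\in\mathbb{R}^{n_1\times n_2}$ have rank $r$, let $n=n_1n_2$, and suppose that we observe
\begin{align}
\bm{y}=\mathcal{A}(\X^{\ast})+\n\in\mathbb{R}^m
\end{align}
where $\mathcal{A}$ is linear and $\n\sim\mathcal{N}(\bm{0},\sigma^2\I)$. In \cite{tarm}, Xue et al. introduced the TARM algorithm for this problem and described its MSE by a scalar recursion, the state evolution. The recursion consists of a transfer function for the linear module \cite[Theorem 1]{tarm} and one for the denoising module \cite[Theorem 2]{tarm}. The latter is the main result.\footnote{All statements and numbers quoted from \cite{tarm} refer to the arXiv version of February 2018. We have not compared it with the journal version.}

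The argument in \cite{tarm} combines the outlier theorem of Benaych-Georges and Nadakuditi \cite{bgn} with the divergence formula of Cand\`es et al. \cite{candes}. However, the outlier theorem concerns a fixed rank, whereas it is applied with $r$ proportional to $n_2$. In addition, all the singular values after the $r$-th are replaced by the edge of the noise spectrum. The resulting formula is a good approximation when $r/n_2$ is small, but it is not the limit of the MSE.

Much is known about the proportional regime. Dozier and Silverstein \cite{ds} found the limiting spectrum of a signal-plus-noise matrix. Its dependence on the noise variance obeys a Burgers equation, which can be solved by characteristics \cite{bnw,fg}. The splitting of this spectrum into two parts was studied in \cite{landau,forner}, and contour integrals around its clusters were used in \cite{lv}. Hansen \cite{hansen} justified Stein's lemma for the truncated singular value decomposition (SVD). Closest to our subject, He, Ma, and Yuan \cite{itmp} derived MSE transfer functions for spectral denoisers, including the truncated SVD, under i.i.d. noise and regularity conditions. We claim no novelty for the limiting spectrum, or for the idea of describing the MSE through it.

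In this paper, we correct the state evolution of \cite{tarm} and prove it without using any of these results. Our starting point is the divergence of the single map $\Y\mapsto(z\I-\Y\Y^T)^{-1}\Y$, which follows from the product rule. Its expectation gives the limiting spectrum. Its contour integral gives the divergence of the truncated SVD. Finally, the resulting equation shows that, while the spectrum has a gap, the discarded energy has zero third derivative in the noise variance. Two residues at zero noise then give the transfer function in closed form.

\section{The TARM Algorithm}
\subsection{Algorithm Description}
Let $\mathcal{D}(\R)$ denote a best rank-$r$ approximation of $\R$. Starting from $\X^{(0)}=\bm{0}$, iteration $t$ of TARM computes
\begin{subequations}\label{alg}
\begin{align}
\R^{(t)}&=\X^{(t-1)}+\mu_t\mathcal{A}^T(\bm{y}-\mathcal{A}(\X^{(t-1)}))\label{algA}\\
\Z^{(t)}&=\mathcal{D}(\R^{(t)})\\
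\X^{(t)}&=c_t(\Z^{(t)}-\alpha_t\R^{(t)}).
\end{align}
\end{subequations}
Step (\ref{algA}) is called Module A, and the other two steps form Module B. Their output errors are
\begin{subequations}
\begin{align}
MSE_A^{(t)}&=\tfrac1n\|\R^{(t)}-\X^{\ast}\|_F^2\\
MSE_B^{(t)}&=\tfrac1n\|\X^{(t)}-\X^{\ast}\|_F^2.
\end{align}
\end{subequations}

\subsection{The Parameters of TARM}
As in \cite[Section III-B]{tarm}, we take $\mu_t=n/m$ and
\begin{align}\label{ct}
c_t=\frac{\ip{\Z^{(t)}-\alpha_t\R^{(t)}}{\R^{(t)}}}{\|\Z^{(t)}-\alpha_t\R^{(t)}\|_F^2}.
\end{align}
Two forms of $\alpha_t$ are given in \cite[(15)]{tarm}, namely
\begin{align}
\alpha_t^{\mathrm{cor}}=\frac{\ip{\R^{(t)}-\X^{\ast}}{\Z^{(t)}}}{\ip{\R^{(t)}-\X^{\ast}}{\R^{(t)}}},\quad
\alpha_t^{\mathrm{div}}=\frac{\dv\mathcal{D}(\R^{(t)})}{n}.
\end{align}
The first expresses the decorrelation of the input and output errors of Module B. The second is its computable substitute. We treat both.

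\section{State Evolution}
\subsection{Preliminaries}
All limits are taken as $n_2\to\infty$ with $n_1/n_2\to\rho$, $r/n_2\to\lambda$, and $m/n\to\delta>0$. We let $0<\lambda<\min(1,\rho)$; the easy case $\lambda=0$ is in Remark \ref{rem:zero}. Put
\begin{align}
\kappa=1-\lambda/\rho,\qquad \gamma=(1-\lambda)(1-\lambda/\rho).
\end{align}
The signal satisfies $\|\X^{\ast}\|_F^2=n$. The empirical law of the nonzero singular values $\theta_1\ge\dots\ge\theta_r$ of $\X^{\ast}/\sqrt{n_2}$ converges weakly to a law with density $p$, and $\theta_{\min}$ is the left end of its support. We regard $\X^{\ast}$ as deterministic; an independent random signal is handled by conditioning.

The matrix form $\A$ of $\mathcal{A}$ is either partial orthogonal ($m$ rows of a Haar orthogonal matrix) or Gaussian (i.i.d. $\mathcal{N}(0,1/n)$ entries). We keep the two decoupling hypotheses of \cite{tarm}, stating the first with the independence that is used there. As in \cite{tarm}, they are assumed and are not derived from (\ref{alg}).

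\begin{assumption}\label{as1}
The error $\X^{(t-1)}-\X^{\ast}$, the matrix $\A$, and the noise $\n$ are independent.
\end{assumption}

\begin{assumption}\label{as2}
$\R^{(t)}=\X^{\ast}+\sqrt{v_t}\,\W$, where $v_t>0$ and $\W$ has i.i.d. $\mathcal{N}(0,1)$ entries.
\end{assumption}

\subsection{A Counterexample to the Printed Formula}
Define
\begin{align}\label{Psi}
\Psi(e,\alpha,v)=\frac{e}{(1-\alpha)^2+\alpha^2e/(1+v-e)}-v.
\end{align}
Theorem 2 of \cite{tarm} asserts that $MSE_B^{(t)}\to\tilde g(v_t)$ under Assumption \ref{as2}, where $\tilde g(v)=\Psi(\tilde e,\tilde\alpha,v)$ and
\begin{subequations}\label{printed}
\begin{align}
\tilde e&=v-\lambda(1+1/\rho)v-\lambda v^2\Delta_2\\
\tilde\alpha&=\big|1-\tfrac1\rho\big|\lambda+\tfrac{\lambda^2}{\rho}
+2\big(\min(1,\tfrac1\rho)-\tfrac\lambda\rho\big)\lambda\Delta_1\\
\Delta_1&=\int\frac{(v+\theta^2)(\rho v+\theta^2)}{(\sqrt\rho\,v-\theta^2)^2}\,p(\theta)d\theta\\
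\Delta_2&=\int\theta^{-2}p(\theta)d\theta.
\end{align}
\end{subequations}
Take $\rho=1$, $\lambda=1/2$, and $\theta^2$ uniform on $[1,3]$, which is compatible with $\|\X^{\ast}\|_F^2=n$. Then $\tilde e=-v^2\Delta_2/2<0$. As $v\to0$, we have $\tilde\alpha\to3/4$, so the denominator in (\ref{Psi}) tends to $1/16$. Hence $\tilde g(v)<-v<0$ for all small $v$. The assertion is therefore false, however $\alpha_t$ and $c_t$ are chosen. We will see that (\ref{Psi}) is correct, and that only its arguments (\ref{printed}) need to be replaced.

\subsection{The Transfer Functions}
We begin with Module A. The proof of the following theorem is in Appendix \ref{app:A}. In \cite{tarm}, the noise term is printed as $\sigma^2$ instead of $\sigma^2/\delta$.

\begin{theorem}\label{thm:A}
Let Assumption \ref{as1} hold and $\frac1n\|\X^{(t-1)}-\X^{\ast}\|_F^2\to\tau_t$. Then $MSE_A^{(t)}\as f(\tau_t)$, where
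\begin{align}
f(\tau)=\begin{cases}(\tau+\sigma^2)/\delta-\tau,&\A\text{ partial orthogonal}\\
(\tau+\sigma^2)/\delta,&\A\text{ Gaussian.}\end{cases}
\end{align}
\end{theorem}

We turn to Module B. For $v\ge0$, let
\begin{align}
\Y=(\X^{\ast}+\sqrt v\,\W)/\sqrt{n_2}.
\end{align}
The limiting spectrum of $\Y\Y^T$ is that of \cite{ds}. We derive it in Appendix \ref{app:spec}, together with the properties we need.

\begin{lemma}\label{lem:spec}
The empirical eigenvalue law of $\Y\Y^T$ converges weakly, almost surely, to a deterministic law $\nu_v$. For $z\notin[0,\infty)$, the functions
\begin{align}
G(z,v)=\int\frac{d\nu_v(x)}{z-x},\quad H=(1-\rho)G+\rho zG^2
\end{align}
satisfy
\begin{align}\label{burgers}
\partial_vG=-\partial_zH.
\end{align}
The law $\nu_v$ is determined by $\nu_0$, and hence by $p$, through
\begin{align}\label{solution}
G\big(\omega b^2+(1-\rho)vb,\,v\big)=G(\omega,0)/b
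\end{align}
where $b=1+\rho vG(\omega,0)$ and $\omega<-(1+\rho)v$. If $v>0$, then $\nu_v(\{0\})<\kappa$ and, for each $\xi>0$,
\begin{align}\label{holder}
\nu_v([\xi-\eta,\xi+\eta])=O(\eta^{2/3}).
\end{align}
\end{lemma}

For $v>0$ we may thus choose $\xi>0$ with $\nu_v([0,\xi])=\kappa$. Let $\nu_v^-$ and $\nu_v^+$ be the restrictions of $\nu_v$ to $[0,\xi]$ and $(\xi,\infty)$. They describe the discarded and the retained eigenvalues. Define
\begin{subequations}\label{ea}
\begin{align}
e(v)&=\int x\,d\nu_v^-(x)\\
\alpha(v)&=1-\gamma+2\rho\iint\frac{x}{y-x}\,d\nu_v^-(x)\,d\nu_v^+(y).
\end{align}
\end{subequations}
The next lemma is proved in Appendix \ref{app:par}.

\begin{lemma}\label{lem:par}
Let Assumption \ref{as2} hold. Then $\alpha(v_t)$ is finite,
\begin{align}
\tfrac1n\|\R^{(t)}-\Z^{(t)}\|_F^2\as e(v_t),\quad
\alpha_t^{\mathrm{cor}}\as\alpha(v_t),
\end{align}
and $\alpha_t^{\mathrm{div}}\to\alpha(v_t)$ in $L^1$. The last convergence is also almost sure if
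\begin{align}\label{gap}
\liminf\theta_r>2(1+\sqrt\rho)\sqrt{v_t}.
\end{align}
\end{lemma}

We say that $\nu_v$ is \emph{separated} if $\nu_v([0,\xi])=\kappa$ for some $\xi>0$ outside its support. When $\theta_{\min}>0$, let $v^{\ast}$ be the infimum of the $v\ge0$ for which $\nu_v$ is not separated. We can now state the corrected main theorem, which is proved in Appendix \ref{app:B}.

\begin{theorem}\label{thm:B}
Let Assumption \ref{as2} hold. Then, for every $v_t>0$,
\begin{align}\label{main}
MSE_B^{(t)}\to g(v_t)\triangleq\Psi\big(e(v_t),\alpha(v_t),v_t\big).
\end{align}
For $\alpha_t=\alpha_t^{\mathrm{cor}}$, the convergence is almost sure. For $\alpha_t=\alpha_t^{\mathrm{div}}$, it holds in probability, and almost surely under (\ref{gap}).

Moreover, if $\theta_{\min}>0$, then $v^{\ast}\ge\theta_{\min}^2/(4(1+\sqrt\rho)^2)$, and for all $0<v<v^{\ast}$,
\begin{subequations}\label{closed}
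\begin{align}
e(v)&=\gamma v(1-\lambda\Delta_2v)\\
\alpha(v)&=1-\gamma(1-2\lambda\Delta_2v).
\end{align}
\end{subequations}
\end{theorem}

\begin{remark}
Let $\theta_{\min}>0$. As $v\to0$, (\ref{closed}) and (\ref{printed}) give
\begin{align}\label{slopes}
\frac{g(v)}{v}\to\frac1\gamma-1,\qquad
\frac{\tilde g(v)}{v}\to\frac1\gamma-1-\frac{\lambda^2}{\rho\gamma^2}.
\end{align}
So the printed formula fails for every $0<\lambda<\min(1,\rho)$. It is nevertheless right to first order in $\lambda$. Fix $v$ and $\rho$, and let $\lambda\to0$ with $\lambda\theta_{\min}^2$ bounded away from zero. Then $\Delta_1=1+O(\lambda)$ and $\Delta_2=O(\lambda)$, and both $g(v)$ and $\tilde g(v)$ equal $\lambda(1+1/\rho)v+O(\lambda^2)$. This is consistent with the small-rank simulations in \cite{tarm}.
\end{remark}

\begin{remark}\label{rem:zero}
For $\lambda=0$, the printed value $0$ is correct. The matrix $\Z^{(t)}-\X^{\ast}$ has rank at most $2r$ and spectral norm at most $2\sqrt{v_t}\|\W\|=O(\sqrt{n_2})$, so its squared Frobenius norm is $o(n)$. Hence $\alpha_t^{\mathrm{cor}}\to0$ almost surely, and $\alpha_t^{\mathrm{div}}\to0$ in $L^1$ by (\ref{steinineq}). Whenever $\alpha_t\to0$, we get $c_t\to1$ and $MSE_B^{(t)}\to0$.
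\end{remark}

\begin{remark}
By (\ref{closed}), the mean discarded eigenvalue is $e(v)/\kappa=(1-\lambda)v(1-\lambda\Delta_2v)$. For equal $\theta_i$ and $\lambda\uparrow\rho<1$, this expression agrees with the location of the lower outliers obtained by the replica method in \cite[(12)]{forner}.
\end{remark}

Theorems \ref{thm:A} and \ref{thm:B} together give the state evolution
\begin{align}
v_t=f(\tau_t),\qquad\tau_{t+1}=g(v_t).
\end{align}
For partial orthogonal $\A$, $\sigma=0$, and $\theta_{\min}>0$, the slope of $g\circ f$ at zero is $(1/\delta-1)(1/\gamma-1)$ by (\ref{slopes}). It is below one exactly when $\delta>1-\gamma=\lim r(n_1+n_2-r)/n$. Thus the threshold for local contraction is the dimension of the manifold of rank-$r$ matrices.

\section{Conclusions}
We showed that the state evolution printed in \cite{tarm} needs correction, and we derived the corrected recursion from one resolvent identity. In the separated regime, the transfer function of Module B depends on the signal only through $\Delta_2$. We have not proved almost sure convergence for $\alpha_t^{\mathrm{div}}$ when (\ref{gap}) fails, and we have not removed Assumptions \ref{as1} and \ref{as2}.

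\appendices
\section{Proof of Theorem \ref{thm:A}}\label{app:A}
Condition on $\bm d=\mathrm{vec}(\X^{(t-1)}-\X^{\ast})$, and write $\bm d=\|\bm d\|\bm h$ with $\|\bm h\|=1$. Put $\bm a=\A\bm h$ and $\bm b=\n-\A\bm d$. For both types of $\A$, chi-square and Gaussian tail bounds give $\|\bm a\|^2\to\delta$, $\|\n\|^2/n\to\delta\sigma^2$, and $\ip{\bm a}{\n}/\sqrt n\to0$ almost surely. Therefore
\begin{align}\label{ab}
\ip{\bm a}{\bm b}/\sqrt n\to-\delta\sqrt{\tau_t},\quad
\|\bm b\|^2/n\to\delta(\tau_t+\sigma^2).
\end{align}
The output error is $\bm d+\mu_t\A^T\bm b$, and expanding its squared norm gives
\begin{align}\label{mseA}
MSE_A^{(t)}=-\tau_t+\mu_t^2\|\A^T\bm b\|^2/n+o(1).
\end{align}
In the partial orthogonal case, $\|\A^T\bm b\|=\|\bm b\|$. In the Gaussian case, $\A(\I-\bm h\bm h^T)$ is independent of $(\bm a,\bm b)$, so
\begin{align}
\|\A^T\bm b\|^2=\ip{\bm a}{\bm b}^2+\|\bm b\|^2\chi^2_{n-1}/n
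\end{align}
with a chi-square variable $\chi^2_{n-1}$. Substituting (\ref{ab}) in (\ref{mseA}) proves both cases.

\section{Proof of Lemma \ref{lem:spec}}\label{app:spec}
We use the following standard facts about a matrix $\W$ with i.i.d. $\mathcal N(0,1)$ entries. Combining the two parts of Fact 1 is a classical method in random matrix theory \cite{ps}.

Fact 1: If $F$ is a smooth scalar function, and $F$ and $\nabla F$ grow at most polynomially, then $\E[W_{ij}F]=\E[\partial_{ij}F]$ (Stein's lemma) and $\mathrm{Var}(F)\le\E\|\nabla F\|_F^2$ (the Poincar\'e inequality).

Fact 2 \cite[Theorem II.13]{dsz}: Almost surely, $\limsup\|\W\|/\sqrt{n_2}\le1+\sqrt\rho$. This is needed only for the statements about gaps and for Remark \ref{rem:zero}.

\subsection{The Resolvent Identity}
Let $s=\sqrt{v/n_2}$ and $\rho_n=n_1/n_2$. Let $x_1\ge\dots\ge x_{n_1}$ be the eigenvalues of $\Y\Y^T$, with empirical law $\hat\nu_n$. Define $\Q=(z\I-\Y\Y^T)^{-1}$ and
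\begin{align}
G_n=\frac{\Tr\Q}{n_1},\qquad K_n=\frac{\ip{\W}{\Q\Y}}{ns},
\end{align}
and put $H_n=(1-\rho_n)G_n+\rho_nzG_n^2$. Here $\ip{\cdot}{\cdot}$ is bilinear.

By the product rule, the derivative of $\Y\mapsto\Q\Y$ in the direction $\bm B$ is
\begin{align}
\mathcal J(\bm B)=\Q\bm B(\I+\Y^T\Q\Y)+\Q\Y\bm B^T\Q\Y.
\end{align}
Taking the trace of the linear map $\mathcal J$, we obtain
\begin{subequations}\label{key}
\begin{align}
\dv(\Q\Y)&=\Tr\Q\,\big(n_2+\Tr(\Y^T\Q\Y)\big)\notag\\
&\quad+\Tr(\Q^2\Y\Y^T)\\
&=nH_n+\sum_j\frac{x_j}{(z-x_j)^2}\label{keyb}
\end{align}
\end{subequations}
where (\ref{keyb}) uses $\Tr(\Y^T\Q\Y)=z\Tr\Q-n_1$.

\subsection{Passing to the Limit}
For $z$ in a compact subset of $\mathbb C\setminus[0,\infty)$, the operator norms of $\Q$, $\Q\Y$, and $\Y^T\Q\Y$, and hence of $\mathcal J$, are bounded uniformly in $\Y$. The gradients in $\W$ are
\begin{align}\label{grads}
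\nabla G_n=\frac{2s\,\Q^2\Y}{n_1},\quad
\nabla K_n=\frac{\Q\Y+s\mathcal J^T(\W)}{ns}.
\end{align}
The Poincar\'e inequality gives
\begin{align}\label{var}
\mathrm{Var}(G_n)=O\Big(\frac vn\Big),\quad
\mathrm{Var}(K_n)=O\Big(\frac{1+v^{-1}}{n}\Big).
\end{align}
Writing $\bar G_n=\E G_n$, we have, locally uniformly in $z$ and uniformly for bounded $v>0$,
\begin{subequations}
\begin{align}
\E K_n&=(1-\rho)\bar G_n+\rho z\bar G_n^2+o(1)\label{EK}\\
\partial_v\bar G_n&=-\partial_z\E K_n\label{dG}
\end{align}
\end{subequations}
where (\ref{EK}) follows from Stein's lemma, (\ref{key}), and (\ref{var}), and (\ref{dG}) follows from the chain rule, which gives $\partial_vG_n=\ip{\W}{\Q^2\Y}/(ns)=-\partial_zK_n$.

The functions $\bar G_n$ and $\E K_n$ are analytic in $z$ and locally bounded. By (\ref{dG}) and Cauchy's estimates, the $\bar G_n$ are locally equicontinuous in $(z,v)$. Let $G$ be any locally uniform subsequential limit. It solves (\ref{burgers}) with the initial value given by $\nu_0$. Since $\E\int x\,d\hat\nu_n=1+v$, no mass escapes, and $G(\cdot,v)$ is the Stieltjes transform of a probability law on $[0,\infty)$.

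We identify $G$ by characteristics, as in \cite{bnw,fg}. With
\begin{align}\label{u}
u=1-\rho+2\rho zG,
\end{align}
equation (\ref{burgers}) reads $\partial_vG+u\,\partial_zG=-\rho G^2$. For $z<0$ we have $0<zG\le1$, so $|u|\le1+\rho$. The solution of $\dot z=u$ started at $\omega<-(1+\rho)v$ therefore stays negative up to time $v$. Along it, $\dot G=-\rho G^2$, so $G=G(\omega,0)/b$. Then $\dot z=1-\rho+2z\dot b/b$, which gives $z=\omega b^2+(1-\rho)vb$. This is (\ref{solution}). It fixes $G(\cdot,v)$ on an interval, and hence everywhere. Thus the whole sequence $\bar G_n$ converges.

Since $n\sim\rho n_2^2$, the variances (\ref{var}) are summable over $n_2$. By the Borel--Cantelli lemma, for each fixed $z$ and $v>0$,
\begin{align}\label{GK}
G_n\as G,\qquad K_n\as H.
\end{align}
The first limit, on a countable dense set of $z$, gives $\hat\nu_n\to\nu_v$.

\subsection{Regularity}
For any function $\varphi$, the Cauchy--Schwarz inequality gives
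\begin{align}\label{CS}
\Big|\frac{\ip{\W}{\varphi(\Y\Y^T)\Y}}{ns}\Big|^2
\le\frac{\|\W\|_F^2}{nv}\int x|\varphi(x)|^2d\hat\nu_n.
\end{align}
Take $\varphi(x)=1/(z-x)$, use (\ref{GK}), and write $w=zG$. Then
\begin{align}\label{reg}
|(1-\rho)w+\rho w^2|^2\le\frac{|z|^2}{v}\int\frac{x\,d\nu_v(x)}{|z-x|^2}.
\end{align}
For $z=-\eta\uparrow0$, the right side is at most $\eta/(4v)$, while $w\to\nu_v(\{0\})$. So $\nu_v(\{0\})$ is $0$ or $1-1/\rho$, and both are less than $\kappa$. For $z=\xi+i\eta$, the integral in (\ref{reg}) equals $-\mathrm{Im}(w)/\eta\le|w|/\eta$, which forces $|w|=O(\eta^{-1/3})$ as $\eta\downarrow0$. Now (\ref{holder}) follows from $\nu_v([\xi-\eta,\xi+\eta])\le2\eta|G(\xi+i\eta,v)|$.

\section{Proof of Lemma \ref{lem:par}}\label{app:par}
We drop the index $t$. The symbol $\oint$ denotes $\frac1{2\pi i}$ times the counterclockwise integral in $z$ over a circle centered at zero. Almost surely $x_r>x_{r+1}$, and
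\begin{align}\label{RZ}
\R-\Z=\sqrt{n_2}\,\bm P\Y
\end{align}
where $\bm P$ projects onto the eigenvectors of $\Y\Y^T$ with index greater than $r$. Split $\hat\nu_n=\hat\nu_n^-+\hat\nu_n^+$ according to whether $j>r$ or $j\le r$. The distribution function of $\hat\nu_n^-$ is that of $\hat\nu_n$ capped at $1-r/n_1$. Hence $\hat\nu_n^\pm\to\nu_v^\pm$ weakly, almost surely. Since $x_{r+1}\le\|\Y\|_F^2/r$ stays bounded,
\begin{align}
\tfrac1n\|\R-\Z\|_F^2=\int x\,d\hat\nu_n^-\as e(v).
\end{align}

\subsection{A Contour Formula for $\alpha(v)$}
The integral $\oint z/((z-x)(z-y))$ equals $1$ if both $x$ and $y$ are inside the circle, $x/(x-y)$ if only $x$ is, and $0$ if neither is. Since $(1-\rho)\kappa+\rho\kappa^2=\gamma$, Fubini's theorem gives
\begin{align}\label{contour}
\oint_{|z|=\xi}H=1-\alpha(v).
\end{align}
To justify this when the circle meets the support, note that $|z-x|\ge\max(|x-\xi|,|z-\xi|/2)$ for $|z|=\xi$ and $x\ge0$. By (\ref{holder}),
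\begin{align}\label{sing}
\int\frac{d\nu_v(x)}{|z-x|}\le\int_{|z-\xi|/2}^\infty\!\frac{O(\eta^{2/3})}{\eta^2}d\eta
=O(|z-\xi|^{-1/3}).
\end{align}
This bound is square integrable on the circle. In particular, $\alpha(v)$ is finite.

\subsection{The Correlation Form}
By (\ref{RZ}),
\begin{align}
\beta_n\triangleq\frac{\ip{\R-\X^{\ast}}{\R-\Z}}{nv}=\frac{\ip{\W}{\bm P\Y}}{ns}.
\end{align}
We approximate $\bm P$ by $\varphi_k(\Y\Y^T)$, where
\begin{align}
\varphi_k(x)=\frac1{1+(x/\xi)^k}=\frac1k\sum_{z^k=-\xi^k}\frac{z}{z-x}.
\end{align}
Apply (\ref{GK}) to these $k$ resolvents, and (\ref{CS}) to the error $\bm P-\varphi_k(\Y\Y^T)$. Almost surely,
\begin{multline}
\limsup_n\Big|\beta_n-\frac1k\sum_{z^k=-\xi^k}zH(z,v)\Big|^2\\
\le\frac1v\int x(1-\varphi_k)^2d\nu_v^-+\frac1v\int x\varphi_k^2\,d\nu_v^+.
\end{multline}
As $k\to\infty$, the right side tends to zero by bounded convergence, because $x\varphi_k^2\le\xi$ and $\nu_v(\{\xi\})=0$. The sum on the left is a midpoint Riemann sum for (\ref{contour}). It converges to that integral, since $H$ is continuous on the circle away from $\xi$ and $H=O(|z-\xi|^{-2/3})$ by (\ref{sing}). Hence $\beta_n\as1-\alpha(v)$. Together with $\ip{\R-\X^{\ast}}{\R}/n\as v$, this gives $\alpha^{\mathrm{cor}}\as\alpha(v)$.

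\subsection{The Divergence Form}
On a circle with radius between $x_{r+1}$ and $x_r$, we have $\bm P\Y=\oint\Q\Y$, and the same circle serves for all nearby $\Y$. The last term of (\ref{keyb}) has no residue, so $1-\alpha^{\mathrm{div}}=\oint H_n$. The calculation that led to (\ref{contour}) now gives
\begin{align}\label{divn}
\alpha^{\mathrm{div}}=1-\gamma_n+2\rho_n\iint\frac{x}{y-x}\,d\hat\nu_n^-(x)\,d\hat\nu_n^+(y)
\end{align}
with $\gamma_n=(n_1-r)(n_2-r)/n\to\gamma$. If the integrand is capped at a constant $T$, the double integral converges by weak convergence. Letting $T\to\infty$, we get
\begin{align}\label{liminf}
\liminf\alpha^{\mathrm{div}}\ge\alpha(v)\quad\text{almost surely.}
\end{align}
Under (\ref{gap}), Weyl's inequality and Fact 2 show that $\sqrt{x_r}-\sqrt{x_{r+1}}\ge\theta_r-2s\|\W\|$ is eventually bounded away from zero. A large fixed cap then has no effect, and $\alpha^{\mathrm{div}}\as\alpha(v)$.

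In general, we bound the mean. Adding the inequality $\|\R-\mathcal D(\R)\|_F^2\le\|\R-\mathcal D(\R')\|_F^2$ to the one with $\R$ and $\R'$ exchanged gives $\ip{\mathcal D(\R)-\mathcal D(\R')}{\R-\R'}\ge0$. So each entry of $\mathcal D$ is nondecreasing in the corresponding entry of $\R$. For a nondecreasing $\phi$ of linear growth and $\zeta\sim\mathcal N(0,v)$, integration by parts gives $v\E\phi'(\zeta)\le\E[\zeta\phi(\zeta)]$, as the singular part of $d\phi$ is nonnegative. Therefore $\alpha^{\mathrm{div}}\ge0$ and
\begin{align}\label{steinineq}
\E\alpha^{\mathrm{div}}\le\frac{\E\ip{\R-\X^{\ast}}{\Z}}{nv}=1-\E\beta_n.
\end{align}
Since $\|\R-\Z\|_F\le\|\R-\X^{\ast}\|_F$, we have $|\beta_n|\le\|\W\|_F^2/n$. Thus $\beta_n$ is uniformly integrable, and the right side of (\ref{steinineq}) tends to $\alpha(v)$. By (\ref{liminf}) and bounded convergence, $\E(\alpha(v)-\alpha^{\mathrm{div}})_+\to0$. These two limits imply $\E|\alpha^{\mathrm{div}}-\alpha(v)|\to0$.

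\section{Proof of Theorem \ref{thm:B}}\label{app:B}
\subsection{The Limit of the MSE}
Write $v=v_t$, $e=e(v)$, $\alpha=\alpha(v)$, $\N=\R-\X^{\ast}$, and $\M=\Z-\alpha_t\R$. The limits below hold almost surely or in probability, according to the convergence of $\alpha_t$ in Lemma \ref{lem:par}.

Since $\Z$ is orthogonal to $\R-\Z$, we have $\|\Z\|_F^2/n\to q\triangleq1+v-e$ and
\begin{align}
\|\M\|_F^2/n\to(1-\alpha)^2q+\alpha^2e.
\end{align}
This limit is positive: $e>0$ because $\nu_v(\{0\})<\kappa$, and $q\ge1$ because $\|\R-\Z\|_F\le\|\N\|_F$. Hence $c_t$ has a finite limit. Also, $\ip{\M}{\N}=(\alpha_t^{\mathrm{cor}}-\alpha_t)\ip{\R}{\N}=o(n)$. Then
\begin{subequations}
\begin{align}
\|\X^{(t)}-\X^{\ast}\|_F^2
&=\|\X^{(t)}-\R\|_F^2-nv+o(n)\label{Ba}\\
&=\frac{\|\Z\|_F^2\|\R-\Z\|_F^2}{\|\M\|_F^2}-nv+o(n)\label{Bb}
\end{align}
\end{subequations}
where (\ref{Ba}) follows by expanding $\|(c_t\M-\R)+\N\|_F^2$. For (\ref{Bb}), which is the identity of \cite[Lemma 3]{tarm}, note from (\ref{ct}) that $\X^{(t)}$ is the projection of $\R$ onto the line through $\M$. So $\|\X^{(t)}-\R\|_F\|\M\|_F$ is the area of the parallelogram spanned by $\R$ and $\Z-\alpha_t\R$. This area does not depend on $\alpha_t$, and at $\alpha_t=0$ it is $\|\Z\|_F\|\R-\Z\|_F$. Dividing (\ref{Bb}) by $n$ proves (\ref{main}).

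\subsection{The Closed Form}
By Weyl's inequality and Fact 2, the square roots of the quantiles of $\nu_v$ and $\nu_{v'}$ differ by at most $(1+\sqrt\rho)|\sqrt v-\sqrt{v'}|$. At $v=0$, the gap at mass $\kappa$ is $(0,\theta_{\min}^2)$. This gives the lower bound on $v^{\ast}$. It also shows that, near any point of $[0,v^{\ast})$, one fixed circle encloses mass $\kappa$ and stays at a positive distance from the support.

Near this circle, $G$ is continuous in $(z,v)$ and analytic in $z$. The integrated form of (\ref{burgers}) extends there by continuity, so $G$ is smooth in $v$. With $u$ as in (\ref{u}), and subscripts denoting derivatives, (\ref{burgers}) and the identity $u^2=(1-\rho)^2+4\rho zH$ give
\begin{gather}
H_v=-uH_z,\qquad u_v=-2\rho zH_z,\notag\\
uu_z=2\rho(H+zH_z).
\end{gather}
We differentiate $e(v)=\oint zG$ three times, integrating by parts on the circle at each step:
\begin{subequations}\label{three}
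\begin{align}
e'&=-\oint zH_z=\oint H\label{e1}\\
e''&=-\oint uH_z=\oint u_zH\\
e'''&=\oint(u_zH_v-u_vH_z)\notag\\
&=\oint(2\rho zH_z-uu_z)H_z=-\rho\oint(H^2)_z=0.
\end{align}
\end{subequations}
Thus $e$ is a quadratic polynomial on $[0,v^{\ast})$. At $v=0$ and near $z=0$,
\begin{align}
G=\frac\kappa z+\frac\lambda\rho\int\frac{p(\theta)d\theta}{z-\theta^2}
=\frac\kappa z-\frac\lambda\rho\Delta_2+O(z).
\end{align}
Inside the circle, $H$ therefore has a single simple pole, at zero, with residue $\gamma$, while $u$ is analytic with $u_z(0)=-2\lambda\Delta_2$. From (\ref{three}),
\begin{align}
e(0)=0,\quad e'(0)=\gamma,\quad e''(0)=-2\gamma\lambda\Delta_2.
\end{align}
Finally, $\alpha=1-e'$ by (\ref{contour}) and (\ref{e1}). This proves (\ref{closed}).

\end{document}
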